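# The number of observations needed to estimate a convolution tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be the tail at a non-random level $x$ of the $m$-th convolution power of a distribution function (d.f.) $F$. We let $F$, $m$ and $x$ vary with the sample size $n$, subject only to $0<p\to0$. We give a condition which is necessary and sufficient, up to an absolute constant factor in the sample size, for the U-statistic estimating $p$ to have relative error tending to zero in probability. We also show that if any estimator based on $n$ observations has this property under $F$ and under all contiguous mixtures of nearby d.f., then so has the U-statistic based on $(1+\varepsilon)n$ observations, for every $\varepsilon>0$. No moment, smoothness or tail condition is imposed on $F$.

**Keywords and Phrases:** convolution tails, U-statistics of growing order, relative error, contiguity, subexponential distributions.

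## 1. Introduction

Let $X_1,X_2,\dots$ be independent identically distributed (i.i.d.) real random variables with d.f. $F$. We write $F^{*m}$ for the d.f. of $X_1+\dots+X_m$, and $\bar G=1-G$. The quantity to be estimated is
$$p=\overline{F^{*m}}(x).$$
The d.f. $F$, the order $m$ and the non-random level $x$ may all depend on $n$, and limits are taken as $n\to\infty$. Our only standing assumption is
$$0<p\to0. \tag{1.1}$$

**Definition 1.1.** An estimator $\hat p$ is *consistent* if $\hat p/p\to1$ in probability.

A d.f. on $[0,\infty)$ is subexponential if $\overline{F^{*m}}(x)\sim m\bar F(x)$ as $x\to\infty$ for each fixed $m$. In order to recognize this property from data, Willekens [12] estimated $p$ by the proportion $U_n$ of $m$-subsets of the sample whose sum exceeds the level. He treated fixed $m$, smooth subexponential densities, and random levels exceeded by many more than $\log^3n$ observations. The same statistic occurs in renewal theory [2].

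Someone who does not know whether $F$ is subexponential needs results that do not presuppose it. Hoeffding's bound $\operatorname{Var}U_n\le mp/n$ [4] gives consistency for every $F$ when $np/m\to\infty$, but this condition is far from necessary. Relative errors of bootstrap tail approximations are studied for particular classes of d.f. in [9] and [13]. Huang, Lam and Liu [5] ask how many observations are needed to estimate $p$. They prove theorems on the effect of truncating regularly varying and light tails, and from these they derive heuristic sample sizes. A general answer to the analogous question for importance sampling is given in [1].

Here we treat all $F$, $m$ and $x$ satisfying (1.1). To compare estimators we must exclude lucky guesses, such as a constant which happens to equal $p$.

**Definition 1.2.** An *$N$-neighbour* of $F$ is a sequence of random d.f. $G$, with $\frac12\le dG/dF\le2$, such that the law of an i.i.d. $N$-sample from $G$, averaged over $G$, is contiguous with respect to the law of an $N$-sample from $F$. An estimator $\hat p$ based on $N=N_n$ observations is *regularly consistent* if $\hat p/\overline{G^{*m}}(x)\to1$ in probability under every $N$-neighbour.

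Estimators whose accuracy can be certified from the data have this property. Indeed, suppose that $[\hat p,\hat p']$ covers $\overline{G^{*m}}(x)$ with probability tending to one, uniformly over $\frac12\le dG/dF\le2$, and that $\hat p'/\hat p\to1$ in probability under $F$. Then $\hat p$ is regularly consistent, by contiguity.

Section 2 introduces a condition $C_1(\nu)$ on the large summands of two independent sums conditioned to exceed $x$. Section 3 proves that
$$C_1(n/2)\ \Longrightarrow\ U_n\text{ is consistent}\ \Longrightarrow\ C_1(5000n).$$
Section 4 shows that no regularly consistent estimator saves a fixed fraction of the observations needed by the U-statistic. Section 5 works out special cases and shows that the variance of the Hájek projection cannot replace the criterion.

## 2. Definition of the statistic and of the criterion

For $N\ge m$ put
$$U_N=\binom Nm^{-1}\sum_{i_1<\dots<i_m\le N}I(X_{i_1}+\dots+X_{i_m}>x).$$
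Write $X_i=Q(V_i)$, where the $V_i$ are independent and uniform on $(0,1)$ and $Q(u)=\inf\{y:\bar F(y)\le u\}$. The set
$$A=\{v\in(0,1)^m:\ Q(v_1)+\dots+Q(v_m)>x\}$$
has volume $p$, and its indicator is symmetric and nonincreasing. Let $\xi,\xi'$ be independent and uniform on $A$. For continuous $F$, the law of $\xi$ is that of $(\bar F(X_1),\dots,\bar F(X_m))$ given that the sum exceeds $x$. Put
$$\ell=\log(1/p),\qquad k=\min(\ell,m/2),\qquad \tau=k/m .$$
Let $\eta(v)$ be the collection of those coordinates of $v$ which are at most $\tau$. These represent the large summands.

For fixed $\alpha\ge1$, let $f_u$ be the probability density $\alpha y^{\alpha-1}u^{-\alpha}$ on $0<y\le u$. Define
$$K_\alpha(u,u')=\int f_uf_{u'},\qquad R_\alpha(v,v')=\sum_{u\in\eta(v)}\ \sum_{u'\in\eta(v')}K_\alpha(u,u').$$
The main case is
$$K_1(u,u')=\frac1{\max(u,u')}.$$
Larger values of $\alpha$ serve only to obtain the factor $1+\varepsilon$ in section 4.

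**Definition 2.1.** Let $\nu=\nu_n>0$. Condition $C_\alpha(\nu)$ holds if
$$mk=o(\nu) \tag{2.1}$$
and there are Borel sets $B=B_n\subset A$ such that
$$P(\xi\in B)\to1,\qquad E\big[e^{R_\alpha(\xi,\xi')/\nu};\ \xi,\xi'\in B\big]\to1 . \tag{2.2}$$

We record two facts. First, insert the coordinates of $\xi$ at $m$ distinct random places among $1,\dots,N$, and fill the other places with independent uniform variables. Call the resulting law $P^*$, and write $P$ for the law of $(V_1,\dots,V_N)$. Then
$$dP^*/dP=U_N/p. \tag{2.3}$$

Second, $\xi_1$ has the nonincreasing density $L(u)=P((u,V_2,\dots,V_m)\in A)/p$, and
$$L(\tau)\le e. \tag{2.4}$$
This is clear if $\tau=\frac12$. Otherwise Jensen's inequality gives
$$1=E\prod_iL(V_i)\ge pE\prod_iL(\xi_i)\ge p\exp\Big(m\int L\log L\Big).$$
Hence $\int(L\log L-L+1)\le\ell/m=\tau$. The integrand is nonnegative and exceeds $1$ where $L>e$, so (2.4) follows.

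The next lemma accounts for (2.1). It is a relative, for arbitrary i.i.d. summands, of the lower bound of Keller and Klein [7] on the first-degree weight of Boolean halfspaces. We use Harris' inequality [3]: nonincreasing functions of independent variables are nonnegatively correlated.

**Lemma 2.2.** *If $k$ exceeds an absolute constant, there is a function $h$ on $(0,1)$ with $\int h=0$, $|h|\le1$ and $\int h^2\le1/(mk)$, such that $H=\sum_ih(\xi_i)$ satisfies*
$$P(H\ge\tfrac16)\ge\tfrac14,\qquad EH\ge\tfrac1{24}.$$

**Proof.** Put $t=1/(mk)$ and $s=k/(8m)$. If $P(\min\xi_i<t)\ge\frac14$, take $h=I_{(0,t)}-t$.

Otherwise let $\tilde Q(u)=Q(\min(\max(u,t),1-s))$ and $T(v)=\sum_i\tilde Q(v_i)$, and write $V=(V_1,\dots,V_m)$. Since $\tilde Q\ge Q$ on $[t,1)$, we have $P(T(\xi)>x)\ge\frac34$. Since $\tilde Q\le Q$ on $(0,1-s]$, Harris' inequality gives $p\ge(1-s)^mP(T(V)>x)$. Thus
$$0<P(T(V)>x)\le e^{-3k/4}. \tag{2.5}$$
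In particular $\sigma^2=\operatorname{Var}T(V)>0$. Put
$$h=\frac{\tilde Q-\int\tilde Q}{\sigma\sqrt k},\qquad W=\sum_{i\le m}h(V_i).$$
Then $\int h^2=1/(mk)$. The function $h$ equals its maximum on $(0,t]$ and its minimum on $[1-s,1)$, so $-\sqrt8/k\le h\le1$.

Let the $V_i$ have density $1+kh/3$ under $P'$. Then $E'W=\frac13$ and $E'W^2\le\frac19+(1+k/3)/k\le1$. By Cauchy–Schwarz, $P'(W>\frac16)\ge\frac1{36}$. As $E(dP'/dP)^2\le e^{k/9}$, another application of Cauchy–Schwarz gives
$$P(W>\tfrac16)\ge36^{-2}e^{-k/9}.$$
For large $k$, comparison with (2.5) shows that $T(v)>x$ implies $\sum h(v_i)>\frac16$. Hence $P(H>\frac16)\ge\frac34$.

Finally, $EH=\int\{P(H>y)-P(W>y)\}\,dy$. The integrand is nonnegative by Harris' inequality. For large $k$ it is at least $\frac12$ on $[\frac1{12},\frac16]$, because $EW^2=1/k$. $\square$

**Remarks.**

1. Condition $C_\alpha(\nu)$ implies $m=o(\nu)$ and $R_\alpha(\xi,\xi')=o_P(\nu)$.

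2. By Cauchy–Schwarz, $R_1(v,v')^2\le R_1(v,v)R_1(v',v')$. So (2.2) holds with $\alpha=1$ whenever the order statistics of $\xi$ satisfy
$$R_1(\xi,\xi)=\sum_{j:\ \xi_{j:m}\le\tau}\frac{2j-1}{\xi_{j:m}}=o_P(\nu).$$

## 3. Consistency of $U_n$

**Theorem 3.1.** *Assume (1.1).*

*(i) If $C_\alpha(\nu)$ holds for some fixed $\alpha\ge1$, then $U_N$ is consistent for every sequence of integers $N\ge\nu+m$.*

*(ii) If $m\le n$ and $U_n$ is consistent, then $C_1(5000n)$ holds.*

Each part rests on one lemma. The first is used to show that observations with $V_i>\tau$ cause no appreciable fluctuation.

**Lemma 3.2.** *Let $\phi$ and $\phi^*$ be symmetric kernels of orders $m$ and $m-1$ with*
$$0\le\phi(y_1,\dots,y_m)\le\phi^*(y_2,\dots,y_m)\le1 .$$
*Let $W_N,W_N^*$ be their U-statistics in an i.i.d. sequence, with means $\mu>0$ and $\mu^*$. Put $\kappa=\min(m,1+\log(1/\mu))$. For $n\ge2m$ and $0<\varepsilon\le1$,*
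$$P(|W_n/\mu-1|>\varepsilon)\le\frac{32\,m\kappa}{n\varepsilon^2}\,\frac{\mu^*}{\mu}.$$

**Proof.** The sequence $Z_N=W_N/\mu$ is a reverse martingale with a.s. limit $1$ [10, Ch. 5]. The step from $N$ to $N-1$ deletes one observation at random.

Let $N>n$ and $\rho=m/N$. Assume $W_N>0$, since otherwise the step is zero. Writing $\phi_S$ for the value of the kernel on an $m$-subset $S$, put
$$\pi_i=\sum_{S\ni i}\phi_S\Big/\sum_S\phi_S,\qquad \pi^*=\max_i\pi_i .$$
Then $\sum\pi_i=m$ and $\pi^*W_N\le2\rho W_N^*$. Deleting observation $i$ multiplies $Z_N$ by $(1-\pi_i)/(1-\rho)$. The conditional variance of the step is therefore at most
$$\frac4NZ_N^2\sum_i(\pi_i-\rho)^2. \tag{3.1}$$
The inequalities of Maclaurin and Jensen, together with $\phi\le1$, give
$$1\ge\binom Nm^{-1}\sum_S\phi_S\prod_{i\in S}\frac{\pi_i}\rho\ge W_N\exp\Big(\sum_i\pi_i\log\frac{\pi_i}\rho\Big).$$
Now $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$, and also $\sum(\pi_i-\rho)^2\le\sum\pi_i^2$. Hence
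$$\sum_i(\pi_i-\rho)^2\le\pi^*\min\{m,\ 2\log(1/W_N)\}.$$
On $\{Z_N\le2\}$, (3.1) is thus at most $32m\kappa W_N^*/(\mu N^2)$.

Run the martingale from a large index $M$ down to $n$, and stop it when $|Z_N-1|>\varepsilon$. Its total increment has second moment at most $32m\kappa\mu^*/(\mu n)$. Apply Chebyshev's inequality and let $M\to\infty$. $\square$

**Proof of theorem 3.1(i).** Let $\mathcal T$ be generated by the variables $\min(V_i,\tau)$, $i\le N$, and put $\mu=E(U_N\mid\mathcal T)$. We first show that $\mu/p\to1$, by a truncated second moment argument.

The indicator of $D=\{\mu>p\}$ is a nonincreasing function of the $\min(V_i,\tau)$. By (2.3),
$$\tfrac12E|\mu/p-1|=P^*(D)-P(D).$$
In the construction of $P^*$, replace each $\xi_i\le\tau$ by an independent draw from $f_{\xi_i}$, and each other $\xi_i$ by a new uniform variable. No $\min(V_i,\tau)$ increases, so the probability of $D$ does not decrease. Let $z$ be the density of the modified sample given $\xi\in B$. Then
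$$\tfrac12E|\mu/p-1|\le P(\xi\notin B)+(Ez^2-1)^{1/2}. \tag{3.2}$$

To compute $Ez^2$, insert $\xi$ and $\xi'$ independently. The pairs $(u,u')\in\eta(\xi)\times\eta(\xi')$ which receive the same place form a matching. Integration over the sample gives the product of $K_\alpha(u,u')$ over this matching. A given matching of $r$ pairs occurs with probability at most $(N-m)^{-r}\le\nu^{-r}$. Hence
$$Ez^2\le E\Big[\prod_{u,u'}\big(1+K_\alpha(u,u')/\nu\big)\ \Big|\ \xi,\xi'\in B\Big]\le E\big[e^{R_\alpha/\nu}\mid\xi,\xi'\in B\big]\to1 .$$
By (3.2), $\mu/p\to1$ in probability.

Given $\mathcal T$, the $V_i$ exceeding $\tau$ are i.i.d. uniform on $(\tau,1)$. With probability tending to one there are at least $N/3\ge2m$ of them. Define a $\mathcal T$-measurable kernel as follows. Draw distinct indices $i_1,\dots,i_m\le N$ at random. Put $w_j=V_{i_j}$ if $V_{i_j}\le\tau$, and $w_j=y_j$ otherwise. Let $\phi(y_1,\dots,y_m)$ be the probability, over the choice of indices, that $w\in A$.

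This kernel is symmetric and nonincreasing. Its U-statistic in the $V_i$ exceeding $\tau$ is $U_N$, and its conditional mean is $\mu$. Take $\phi^*=\phi(\tau,\cdot)$. By (2.4), its conditional mean $\mu^*$ satisfies
$$E\mu^*=P\big((\min(V_1,\tau),V_2,\dots,V_m)\in A\big)\le(1+e)p .$$
Lemma 3.2 now gives $P(|U_N/\mu-1|>\varepsilon\mid\mathcal T)=O_P(mk/N)=o_P(1)$. $\square$

For the converse we must extract moment bounds of every order from convergence in probability. We read them off the leading coefficient of a chaos polynomial. This device was suggested by Shamov's treatment of random Gaussian shifts [11]. Here we need a Poisson version, with constants growing only geometrically.

For a finite set $\omega$, let $\omega^{(r)}(a)$ be the sum of $a$ over all ordered $r$-tuples of distinct points of $\omega$. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, and $d_{TV}$ for total variation distance.

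**Lemma 3.3.** *Let $\Pi$ be a Poisson process of intensity $\lambda$ on $(0,\tau]$. Let $\eta$ be an independent point process with a bounded number of points, which have a joint density given their number. Suppose that $d_{TV}(\Pi\cup\eta,\Pi)\le\varepsilon$. Then there is an event $B$, determined by $\eta$, with $P(B)\ge1-8\varepsilon$, such that for all $r\ge1$ and all bounded symmetric $a$,*
$$E\big[|\eta^{(r)}(a)|;B\big]\le8(4e)^r\sqrt{r!\,\lambda^r}\ \|a\| .$$

**Proof.** For $0\le t\le1$, let $\eta_t$ arise from $\eta$ by keeping each point independently with probability $t$. Thinning the whole configuration and adding a new Poisson process of intensity $(1-t)\lambda$ shows that $d_{TV}(\Pi\cup\eta_t,\Pi)\le\varepsilon$.

By the multivariate Mecke equation [8, Ch. 4], the law of $\Pi\cup\eta_t$ has density
$$z_t(\omega)=\sum_{S\subset\omega}\lambda^{-|S|}j_t(S)$$
with respect to that of $\Pi$, where $j_t\ge0$ denotes the Janossy densities of $\eta_t$. In particular, adding points does not decrease $z_t$.

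We have $P(z_t(\Pi)>2)\le E(z_t(\Pi)-1)_+\le\varepsilon$, and hence $P(z_t(\Pi\cup\eta)>2)\le2\varepsilon$. Put
$$T=\{t\in[0,1]:z_t(\Pi\cup\eta)\le2\},\qquad B=\big\{P(|T|\ge\tfrac12\mid\eta)\ge\tfrac12\big\},$$
where $|T|$ is Lebesgue measure. Two applications of Markov's inequality give $P(B)\ge1-8\varepsilon$.

Let $a_j$ be $a$ integrated over its last $r-j$ variables. The multiple Wiener–Itô integral
$$J(\omega)=\sum_{j=0}^r\binom rj(-\lambda)^{r-j}\,\omega^{(j)}(a_j)$$
satisfies $EJ(\Pi)^2=r!\,\lambda^r\|a\|^2$ [8, Ch. 12]. The function
$$q(t)=E[J(\Pi\cup\eta_t)\mid\Pi,\eta]$$
is a polynomial of degree at most $r$, and its coefficient of $t^r$ is $\eta^{(r)}(a)$.

If $t\in T$, then $z_t(\Pi\cup\eta_t)\le2$ for every outcome of the thinning. Therefore
$$E\int_T|q(t)|\,dt\le\int_0^1E\big[|J(\Pi)|\,z_t(\Pi);\ z_t(\Pi)\le2\big]\,dt\le2\sqrt{r!\,\lambda^r}\,\|a\|. \tag{3.3}$$
For every complex $\zeta$ we have $\int_T\log|t-\zeta|\,dt\ge|T|\log(|T|/2e)$, the extreme case being an interval centred at a real $\zeta$. Factorizing $q$ and using Jensen's inequality, we find on $\{|T|\ge\frac12\}$ that
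$$\int_T|q(t)|\,dt\ge\tfrac12(4e)^{-r}|\eta^{(r)}(a)| .$$
Combine this with (3.3) and the definition of $B$. $\square$

**Proof of theorem 3.1(ii).** Since $U_n/p$ is nonnegative with mean one, it tends to $1$ in $L^1$. By (2.3), $d_{TV}(P^*,P)\to0$.

We shall use the following observation. Let $Y,D$ be independent with $EY=0$ and $EY^2=O(1)$. If $Ee^{it(Y+D)}-Ee^{itY}\to0$ for all $t$, then $D\to0$ in probability. Indeed, $|Ee^{itY}|\ge\frac12$ on a fixed neighbourhood of $0$, and there $Ee^{itD}\to1$.

*Step 1: $mk=o(n)$.* Suppose that $mk\ge cn$ along a subsequence, with $c>0$. Then $m\to\infty$, and so $k\to\infty$. Take $h$ and $H$ from lemma 2.2, and let $Y$ be a sum of $n-m$ independent copies of $h(V_1)$. Then $EY^2\le1/c$. The statistic $\sum_{i\le n}h(V_i)$ is distributed as $Y+H$ under $P^*$, and as $Y+o_P(1)$ under $P$. So $H\to0$ in probability, contradicting the lemma.

*Step 2: passage to a Poisson process.* Let $M$ be an independent Poisson variable with mean $2n$. We may ignore the event $M<n$. Append $M-n$ uniform points to the sample and keep the points in $(0,\tau]$.

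Under $P$ this yields a Poisson process $\Pi$ of intensity $2n$. Under $P^*$ it yields $\eta=\eta(\xi)$ together with an independent $\mathrm{Bin}(M-m,\tau)$ number of uniform points. By unimodality, the distance between this binomial law and its unit shift is its largest atom, which is $O((n\tau)^{-1/2})$. Its distance from $\mathrm{Bin}(M,\tau)$ is therefore $O(m\tau/\sqrt{n\tau})=O(\sqrt{mk/n})$. Hence
$$d_{TV}(\Pi\cup\eta,\Pi)\to0 .$$
The observation above now shows that
$$\sum_{u\in\eta}h(u)\to0\quad\text{in probability whenever } n\|h\|^2=O(1). \tag{3.4}$$
The choice $h(u)=\min(1,1/(nu))$ gives $\sum_{u\in\eta}1/u=o_P(n)$.

Take $B$ from lemma 3.3, regard it as a subset of $A$, and shrink it so that
$$\sum_{u\in\eta(v)}1/u\le n\qquad(v\in B). \tag{3.5}$$
We still have $P(\xi\in B)\to1$. Let $\rho_r$ be the density of the measure $a\mapsto E[\eta^{(r)}(a);\xi\in B]$. It is bounded and symmetric, so lemma 3.3 with $a=\rho_r$ gives
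$$\|\rho_r\|^2\le64\,(32e^2n)^r\,r!. \tag{3.6}$$

*Step 3: an exponential moment.* Let
$$\mathcal M(t)=\sum_{\Gamma}\ \prod_{(u,u')\in\Gamma}tK_1(u,u'),$$
where $\Gamma$ runs through all matchings between $\eta(\xi)$ and $\eta(\xi')$, including the empty one. The integral operator with kernel $K_1$ has norm at most $4$, by Schur's test with the function $u^{-1/2}$. For $t=1/(2000n)$, (3.6) gives
$$E[\mathcal M(t);\xi,\xi'\in B]\le1+\sum_{r\ge1}\frac{t^r}{r!}\langle\rho_r,K_1^{\otimes r}\rho_r\rangle\le1+64\sum_{r\ge1}2^{-r}=65 .$$

Let $\xi,\xi'\in B$ and $0\le s\le t$. By (3.5), all row and column sums of the matrix $K_1(u,u')$ are at most $n$. Deleting one point therefore divides $\mathcal M(s)$ by at most $1+sn$, and the same holds for a second deletion. Now $\mathcal M'(s)$ is the sum over $(u,u')$ of $K_1(u,u')$ times the polynomial with $u$ and $u'$ deleted. Hence
$$\mathcal M'(s)\ge(1+sn)^{-2}R_1\mathcal M(s)\ge\tfrac12R_1\mathcal M(s).$$
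Thus $\mathcal M(t)\ge e^{tR_1/2}$, and
$$E\big[e^{R_1/(4000n)};\ \xi,\xi'\in B\big]\le65. \tag{3.7}$$

*Step 4: $R_1=o_P(n)$.* Put $h(u)=n^{-1}\int K_1(u,u')\rho_1(u')\,du'$ and $S=\sum_{u\in\eta}h(u)$. By (3.5) and (3.6), $0\le h\le1$ and $n\|h\|^2=O(1)$. So $S\to0$ in probability by (3.4), while
$$E[S^2;\xi\in B]\le\|h\|\,\|\rho_1\|+\|h\|^2\|\rho_2\|=O(1).$$
It follows that $n^{-1}E[R_1;\xi,\xi'\in B]=E[S;\xi\in B]\to0$.

The variables $e^{R_1/(5000n)}I(\xi,\xi'\in B)$ thus tend to $1$ in probability. They are uniformly integrable by (3.7), which proves (2.2). $\square$

## 4. Optimality of $U_n$

**Theorem 4.1.** *Assume (1.1), and suppose that some estimator based on $n$ observations is regularly consistent. Then, for every $\varepsilon>0$ and $N=\lceil(1+\varepsilon)n\rceil$, the statistic $U_N$ is regularly consistent.*

The competing estimator may be designed with knowledge of $F$. The proof uses the second moment method for mixtures (see [6]). The mixture is obtained by adding to $F$ a smoothed copy of one typical large deviation.

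**Proof.** The given estimator $\hat p$ satisfies $\hat p/p\to1$ under $F$, and by contiguity under every $n$-neighbour. Hence
$$\overline{G^{*m}}(x)/p\to1\quad\text{in probability for every $n$-neighbour }G. \tag{4.1}$$
We construct neighbours from random densities $w$ on $(0,1)$ with values in $[\frac12,2]$, letting $G$ be the image of $w$ under $Q$. For given $w$,
$$\overline{G^{*m}}(x)/p=E\prod_jw(\xi'_j).$$
The second moment of the likelihood ratio of $n$ observations is at most $E(\int ww')^n$, where $w'$ is an independent copy of $w$. If this is bounded, $G$ is an $n$-neighbour. When working along a subsequence we put $G=F$ for the other $n$.

*Step 1: non-random neighbours.* Let $n'\ge n$ with $m=o(n')$, and put
$$d(n')=\sup\Big\{m\int(L-1)h:\ |h|\le1,\ \int h^2\le1/n'\Big\}.$$
Choose an admissible $h$ attaining at least half of $d=d(n')$. Put $\bar h=h-\int h$ and $w=1+\bar h/16$. Then $(\int w^2)^n\le e$. As $\bar h^2/4$ is also admissible, Jensen's inequality gives
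$$\log\frac{\overline{G^{*m}}(x)}p\ge m\int L\Big(\frac{\bar h}{16}-\frac{\bar h^2}{256}\Big)\ge\frac d{32}-\frac{4d+m/n'}{256}=\frac d{64}-o(1).$$
By (4.1), $d(n')\to0$.

If $mk\ge cn$ along a subsequence, then $k\to\infty$ there, and lemma 2.2 contradicts this conclusion for $n'=\max(n,mk)$. So $mk=o(n)$, and we may take $n'=n$.

For $0\le h\le1$ supported in $(0,\tau]$ with $n\|h\|^2=O(1)$, it follows that
$$E\sum_ih(\xi_i)\le O(d(n))+\sqrt{mk}\,\|h\|\to0 .$$
Applying this to $\min(1,1/(nu))$ and to the constant $m/n$ on $(0,\tau]$, we get
$$\sum_{u\in\eta(\xi)}1/u=o_P(n),\qquad m\,\#\eta(\xi)=o_P(n). \tag{4.2}$$

*Step 2: random neighbours.* Fix $\alpha$ so large that $\gamma=2\alpha/(2\alpha-1)$ satisfies $\gamma^4<1+\varepsilon$. Put
$$g_v=\frac1n\sum_{u\in\eta(v)}f_u,\qquad S(v,v')=\sum_jg_v(v_j').$$
For $u\le u'$, integration gives $K_\alpha(u,u')=\frac\gamma2f_{u'}(u)$. Therefore
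$$n\int g_vg_{v'}=\frac{R_\alpha(v,v')}n\le\frac\gamma2\{S(v,v')+S(v',v)\}. \tag{4.3}$$
By (4.2) there are sets $B_0\subset A$, with $P(\xi\in B_0)\to1$, on which $\sup g_v\to0$ and $m\int g_v\to0$ uniformly. For large $n$, $v\in B_0$ and $0\le t\le1$ we then have
$$\Phi(v,t):=E\prod_j\big(1+tg_v(\xi_j')\big)\ge E\,e^{tS(v,\xi')/\gamma}. \tag{4.4}$$

Put $t_0=\gamma^{-2}$. We claim that $\Phi(\xi,t_0)\to1$ in probability. If not, then since $\Phi\ge1$ there is a $\beta>0$ such that, along a subsequence, the set
$$D=\{v\in B_0:\Phi(v,t_0)\ge1+\beta\}$$
satisfies $P(\xi\in D)\ge\beta$. For $v\in D$ let $t(v)\le t_0$ solve $\Phi(v,t(v))=1+\beta$, and put
$$w_v=\frac{1+t(v)g_v}{1+t(v)\int g_v}.$$
Draw $v$ from the law of $\xi$ given $\xi\in D$. By (4.3),
$$\Big(\int w_vw_{v'}\Big)^n\le e^{t(v)t(v')R_\alpha(v,v')/n}\le\tfrac12e^{t(v)S(v,v')/\gamma}+\tfrac12e^{t(v')S(v',v)/\gamma}.$$
By (4.4), the mean of the right side is at most $(1+\beta)/\beta$. So we have constructed an $n$-neighbour. But for this neighbour
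$$\frac{\overline{G^{*m}}(x)}p=\frac{1+\beta}{(1+t(v)\int g_v)^m}\to1+\beta,$$
contrary to (4.1). This proves the claim.

*Step 3: conclusion.* Choose $B\subset B_0$, with $P(\xi\in B)\to1$, on which $\Phi(v,t_0)\to1$ uniformly. By (4.3) and (4.4),
$$E\big[e^{R_\alpha/(\gamma^4n)};\xi,\xi'\in B\big]\le E\big[e^{t_0S(\xi,\xi')/\gamma};\xi\in B\big]\le1+o(1).$$
Thus $C_\alpha(\gamma^4n)$ holds. Since $N\ge\gamma^4n+m$ eventually, theorem 3.1(i) gives $U_N/p\to1$ under $F$, and hence under every $N$-neighbour. Every $N$-neighbour is an $n$-neighbour, so (4.1) completes the proof. $\square$

## 5. Special cases and concluding remarks

**1.** For fixed order the criterion has a simple meaning: given that the sum exceeds $x$, its largest term must lie well within the range of the data.

**Corollary 5.1.** *Assume (1.1) and let $m$ be fixed. The following are equivalent:*

*(a) $U_n$ is consistent;*

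*(b) some estimator based on $n$ observations is regularly consistent;*

*(c) $n\min_i\xi_i\to\infty$ in probability.*

*For a fixed subexponential $F$ they hold if and only if $n\bar F(x)\to\infty$.*

**Proof.** By theorems 3.1 and 4.1, each of (a) and (b) implies $R_1(\xi,\xi')=o_P(n)$. Eventually $\tau=\frac12$, and then $P(\min\xi_i\le c/n)^2\le P(R_1\ge n/c)$ for fixed $c>0$ and large $n$. This gives (c). Conversely, (c) implies $C_1(n/2)$ by remark 2 of section 2, and hence (a).

Condition (c) passes to every non-random sequence $G$ with $\frac12\le dG/dF\le2$. Indeed, the conditional law of the summands changes by a density of at most $4^m$, and the quantile scale changes by a factor of at most $2$. So $U_n$ is consistent uniformly over these $G$, which gives (b).

For subexponential $F$ and $0<t\le1$, the set $\{\min v_i<t\bar F(x)\}$ lies in $A$ and has volume asymptotic to $tp$. Thus $\min\xi_i/\bar F(x)$ is asymptotically uniform on $(0,1)$. $\square$

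So, in the subexponential case, no regularly consistent estimator reaches beyond the intermediate levels. For other d.f. the range can be much larger. If $F$ is uniform on $(0,1)$ and $x=m-y$ with $y\to0$, then $\xi$ is uniform on a simplex of side $y$, and (c) reads $n^mp\to\infty$.

**2.** The criterion can also be evaluated when $m$ grows.

**Corollary 5.2.** *Let $F$ be standard exponential, $n\ge m\to\infty$, and $x=am$ with $a>1$ fixed. Put $b_m=m^2$ if $a<2$, $b_m=m^2\log m$ if $a=2$, and $b_m=m^a$ if $a>2$. Then $U_n$ is consistent if and only if $n/b_m\to\infty$.*

**Proof.** Here $\ell\asymp m$, so $\tau\asymp1$. The conditioned sum is $am+O_P(1)$ and is independent of the proportions of its terms. We may therefore write $\xi_i=(1+o_P(1))V_i^a$, uniformly in $i$. The ratios $mV_{j:m}/j$ are bounded away from $0$ and $\infty$ in probability, uniformly in $j$. Hence $R_1(\xi,\xi)$ and $R_1(\xi,\xi')$ both have exact order $m^a\sum_{j\le m}j^{1-a}\asymp b_m$ in probability. Since $mk=O(b_m)$, the result follows from theorem 3.1 and the remarks of section 2. $\square$

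The truncation heuristic of [5] suggests a sample size $m^a$ in this case. For $U_n$ this is the right order only when $a>2$.

**3.** The Hájek projection of $U_n/p$ has variance $(m^2/n)\int(L-1)^2$. The following example shows that this can tend to zero while $U_n$ is inconsistent.

Let $J\to\infty$, and put
$$m=2^J+1,\quad\Lambda=(4m^4)^m,\quad n=\Lambda^{m+5},\quad\theta=\frac1{n\sqrt J},\quad s_j=8^j\theta,\quad q=\Lambda s_J .$$
Let $Q(u)=1-u$ for $u\le s_J$. Let $F$ also have mass $q$ at $0$, mass $q_j$ at $y_j=-m-2^j+s_j$ for $1\le j\le J$, and its remaining mass at $-4m$. Take $x=-m$.

Let $A_j\subset A$ be the set where one summand equals $y_j$, exactly $2^j$ summands are positive and have $\sum v_i<s_j$, and the others vanish. With $r=2^j$, its volume is
$$|A_j|=mq_j\binom{m-1}r\frac{s_j^r}{r!}\,q^{m-1-r}.$$
Choose $q_j$ so that $|A_j|=\Lambda q^m$. Then $q_j\le\Lambda^{m+2}q\le1/\Lambda$, so $F$ is well defined.

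The rest $A_0$ of $A$ consists of two kinds of configurations. Those without negative summands have volume at most $(2q)^m$. Those with one summand $y_j$ and more than $2^j$ positive ones have volume at most $(2m^4)^m\Lambda^{-1}|A_j|=2^{-m}|A_j|$. Hence $P(\xi\in A_0)\to0$, $p\to0$ and $\tau=\frac12$.

On $(0,s_J]$, the set $A_j$ contributes to $mL(u)$ at most $J^{-1}\psi_j(u)$, where
$$\psi_j(u)=2^{-j}\theta^{-1}\exp\{-u/(2\cdot4^j\theta)\},\qquad\int\psi_i\psi_j\le2^{1-|i-j|}/\theta .$$
The remaining part of $L$ is at most $1/s_J$, because $A_0$ contributes a constant on $(0,s_J]$ and $L$ is nonincreasing. Therefore
$$\frac{m^2}n\int L^2=O\Big(\frac1{nJ\theta}+\frac{m^2}{ns_J}\Big)=O(J^{-1/2}).$$

On the other hand, every $v\in A_j$ has at least $2^{j-1}$ coordinates not exceeding $2\cdot4^j\theta$. So $R_1\ge n\sqrt J/8$ on $A_j\times A_j$. If $P(\xi\in B)\to1$, then $\xi$ and $\xi'$ lie in a common set $B\cap A_j$, $j\ge1$, with probability at least $(1-o(1))/J$. Thus (2.2) fails for $\nu=5000n$, and $U_n$ is inconsistent by theorem 3.1(ii).

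**4.** Our results concern convergence in probability at non-random levels; they give neither rates nor limit laws. We have not tried to optimize the constant $5000$. For growing $m$ we do not claim that consistency of $U_n$ under $F$ alone implies regular consistency.

## References

1. Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Prob. 28 (1018 pp. ff.; 2018) 1099–1135.
2. Frees, E.W.: Nonparametric renewal function estimation. Ann. Statist. 14 (1986) 1366–1378.
3. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56 (1960) 13–20.
4. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19 (1948) 293–325.
5. Huang, Z., Lam, H., Liu, Z.: Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. (Preprint, arXiv:2401.00172)
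6. Ingster, Yu.I., Suslina, I.A.: Nonparametric goodness-of-fit testing under Gaussian models. (Springer, New York, 2003)
7. Keller, N., Klein, O.: Biased halfspaces, noise sensitivity, and local Chernoff inequalities. Discrete Analysis (2019), arXiv:1710.07429.
8. Last, G., Penrose, M.: Lectures on the Poisson process. (Cambridge University Press, Cambridge, 2017)
9. Robinson, J., Skovgaard, I.M.: Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. Ann. Statist. 26 (1998) 2369–2394.
10. Serfling, R.J.: Approximation theorems of mathematical statistics. (Wiley, New York, 1980)
11. Shamov, A.: On Gaussian multiplicative chaos. J. Funct. Anal. 270 (2016) 3224–3261.
12. Willekens, E.: Estimation of convolution tails. (Technical Report 206, Center for Stochastic Processes, University of North Carolina, 1987)
13. Wood, A.T.A.: Bootstrap relative errors and sub-exponential distributions. Bernoulli 6 (2000) 809–834.
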